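# Minimal dynamic Bayesian networks by averaging

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we give a short proof of Lèbre's theorem on Dynamic Bayesian Networks (DBNs). The theorem concerns a Markov process whose components are independent given the past. It says that the full order conditional dependencies between successive variables form the smallest Directed Acyclic Graph (DAG) $\tilde{\mathcal G}$ according to which the distribution factorizes. We obtain the factorization by averaging each transition density over the variables that are not parents. The proof uses conditional densities and Fubini's theorem, with no graph separation and no calculus of conditional independence. We need a positivity condition that the original proof uses without stating it, and we show that the theorem is false if this condition is omitted. Lèbre's results on the low order DAGs $\mathcal G^{(q)}$ follow in a few lines, and her result for Gaussian processes extends to all positive densities.

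## Introduction

A gene expression time series records the activity of $p$ genes at $n$ successive times. There are two natural ways to attach a network to it. One can draw an edge from gene $j$ to gene $i$ when the present level of $i$ depends on the previous level of $j$, given the previous levels of all other genes. One can also look for the sparsest graph that reproduces the joint distribution. The main theorem of Lèbre [9, Proposition 3] states that these two networks coincide. It identifies the target of her inference procedure *G1DBN* and underlies her results on low order independencies. (The statement labelled Theorem 1 in [9] is quoted there from Spirtes and Meek, and none of these results depends on it.)

**Static modelling.** The difficulty is to show that variables which can be discarded one at a time can also be discarded together. The classical tool is the intersection property of conditional independence (Pearl [11], Lauritzen [8]). One proves this property for positive densities, deduces that the Markov blankets of a variable are closed under intersection, and takes the smallest one. See Xu et al. [17, Appendix C.6] for a short account. One then identifies this blanket with the set of full order dependencies (Nilsson et al. [10], Wang and Wang [16, Lemma 5 and Theorem 2]). Dawid [2], San Martín et al. [14] and Peters [12] study exactly when the intersection property holds.

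**Dynamic modelling.** Lèbre follows the same plan with graphs in place of blankets. She shows that the factorizing DAGs are closed under intersection, and derives minimality from the directed global Markov property. Eichler [3, Theorem 2.5] uses the intersection property to pass from pairwise to local Granger-causal Markov properties. Building on his work, Quinn et al. [13, Theorem 3.6] prove the analogue of Lèbre's theorem for graphs whose vertices are whole processes on a finite alphabet.

**Averaging.** We construct the reduced conditional density directly. Averaging a transition density over a variable that can be discarded leaves it unchanged. So does averaging over all such variables in turn, and the result involves none of them.

The ingredients are classical. The averaging operators are those of Hoeffding's decomposition [6] (see also Efron and Stein [4]), and Janzing et al. [7] apply them to conditional densities to measure causal strength. Passing to an equivalent measure under which variables are independent is a known device in the theory of measurable separability [5, 14]. On a finite product set, it is folklore that a function is determined by its essential coordinates (see Tran [15, Proposition 11]). Our contribution is to reduce the whole theorem to this one operation, for densities that are only measurable.

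**The hypotheses.** Read literally, the statement in [9] is false, for two reasons.

- Only the existence of a density is assumed, but the proof of Lemma 2 in [9] divides by the density of $X_{t-1}$ at every point of $\mathbb R^p$.
- Simultaneous variables are said to be conditionally independent, and the proof of Lemma 1 in [9] uses their mutual independence, but the displayed assumption is only pairwise.

We prove the full conclusion under mutual independence and a weaker positivity condition than the one used in [9]. As in [9], the process need not be homogeneous in time, linear or Gaussian.

Section 1 states the theorem, and Section 2 gives its consequences for the DAGs $\mathcal G^{(q)}$. Section 3 contains counterexamples to the literal statement and an extension to convex supports. The proofs are in the Appendix. The theorem needs only Lemmas 1 and 2.

**Table 1: Notations**

| Symbol | Meaning |
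|---|---|
| $P$, $P_j$ | the set of genes $\{1,\dots,p\}$, and $P\setminus\{j\}$ |
| $X_t$, $X^S_t$ | the variables at time $t$, and those with index in $S\subseteq P$ |
| $X_{1:t}$ | the variables up to time $t$ |
| $\mathcal G_{full}$ | the DAG with all edges $(X^j_{t-1},X^i_t)$, $i,j\in P$, $1<t\le n$ |
| $Y$, $Z$ | a fixed vertex $X^i_t$ with $t>1$, and the vector $X_{t-1}$ |
| $D$, $D^{(q)}$ | the indices of the parents of $Y$ in $\tilde{\mathcal G}$ and in $\mathcal G^{(q)}$ |

## 1 The minimal DBN representation

Throughout, $X=\{X^i_t;\ i\in P,\ 1\le t\le n\}$ is a real-valued process whose distribution $\mathbb P$ has a Lebesgue density $f$. Conditional densities are chosen jointly measurable, with integral one for every value of the conditioning variables.

### 1.1 Background

**DBN representations.** All the subgraphs of $\mathcal G_{full}$ that we consider keep every vertex. We write $\mathrm{pa}(X^i_t,\mathcal G)$ for the parents of $X^i_t$ in $\mathcal G$.

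**Definition 1 (DBN representation, [9, 11]).** *The distribution $\mathbb P$ admits a DBN representation according to $\mathcal G\subseteq\mathcal G_{full}$ if, almost everywhere,*
$$f(x)=\prod_{t=1}^n\prod_{i\in P} f\big(x^i_t\mid \mathrm{pa}(x^i_t,\mathcal G)\big).\tag{1}$$
*We then say that $\mathcal G$ represents $\mathbb P$.*

**Assumption 1.** *For every $t\ge3$, $\ X_t\perp\!\!\!\perp X_{1:t-2}\mid X_{t-1}$.*

**Assumption 2.** *For every $t\ge1$, the variables $X^1_t,\dots,X^p_t$ are mutually independent given $X_{1:t-1}$ (unconditionally when $t=1$).*

**Assumption 3.** *For every $t<n$, the law of $X_t$ has the same null sets as the product of its $p$ marginals.*

Assumption 3 is the positivity condition of Besag [1], imposed on each time point separately. It holds when the density of each $X_t$ is positive on $\mathbb R^p$, and in particular when $X$ is Gaussian. It also holds when that density is positive on a product set, such as $(0,\infty)^p$, and vanishes elsewhere.

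**Sufficient sets.** Fix a vertex $Y=X^i_t$ with $t>1$. Let $Z=X_{t-1}$ have law $\mu$, with marginals $\mu^1,\dots,\mu^p$. For $S\subseteq P$, let
$$k_S(y,z)=f(y\mid z^S)$$
be the conditional density of $Y$ given $Z^S$, and put $k=k_P$. We write $h\simeq h'$ for equality almost everywhere with respect to $dy\otimes\mu$. For $Q\subseteq P_j$, the definition of conditional independence reads
$$Y\perp\!\!\!\perp Z^j\mid Z^Q\iff k_{Q\cup\{j\}}\simeq k_Q.\tag{2}$$

**Definition 2 (Sufficient set).** *A set $S\subseteq P$ is sufficient for $Y$ if $k\simeq h$ for some measurable function $h$ of $(y,z^S)$ alone.*

Such an $h$ is a conditional density of $Y$ given $Z^S$, so $S$ is sufficient exactly when $k\simeq k_S$. Any set containing a sufficient set is sufficient. These sets are the Markov blankets of $Y$ within $Z$.

### 1.2 Minimal DAG $\tilde{\mathcal G}$

**Definition and minimality.** Let $\tilde{\mathcal G}$ be the subgraph of $\mathcal G_{full}$ with edge set
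$$\Big\{(X^j_{t-1},X^i_t);\ \ X^i_t\not\perp\!\!\!\perp X^j_{t-1}\mid X^{P_j}_{t-1}\Big\}.$$
By (2), the parents of $Y$ in $\tilde{\mathcal G}$ are indexed by
$$D=\{j\in P;\ P_j\text{ is not sufficient}\}.\tag{3}$$

**Proposition 1 (Minimal DAG, after Lèbre [9, Proposition 3]).** *Let Assumptions 1 and 2 hold.*

*(a) DAG $\tilde{\mathcal G}$ is the intersection of all the subgraphs of $\mathcal G_{full}$ that represent $\mathbb P$.*

*(b) If Assumption 3 also holds, then $\tilde{\mathcal G}$ represents $\mathbb P$. It is therefore the smallest subgraph of $\mathcal G_{full}$ that does so.*

By (a), a smallest representing subgraph can only be $\tilde{\mathcal G}$. Positivity serves only to ensure that one exists. The proof of (b) gives the factors explicitly:
$$f(y\mid z)\ \simeq\ \int f(y\mid z^D,v)\prod_{j\notin D}\mu^j(dv^j).\tag{4}$$
The variables that are not parents are averaged as though they were independent of the parents and of each other.

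**The case of an AR(1) process.** Let $X_t=AX_{t-1}+B+\varepsilon_t$, where the components of $X_1,\varepsilon_2,\dots,\varepsilon_n$ are independent nondegenerate Gaussian variables. All three assumptions hold. The density $k(\cdot,z)$ is Gaussian with fixed variance and mean $b_i+\sum_j a_{ij}z^j$, so $D=\{j;\ a_{ij}\ne0\}$, as found in [9].

## 2 Consequences for the $q^{th}$ order dependence DAGs $\mathcal G^{(q)}$

### 2.1 Definition of $\mathcal G^{(q)}$

When $p$ is much larger than $n$, one can only condition on a few variables at a time.

**Definition 3 ($q^{th}$ order dependence DAG, Lèbre [9]).** *For $0\le q<p$, DAG $\mathcal G^{(q)}$ is the subgraph of $\mathcal G_{full}$ in which the parents of each vertex $Y$ are indexed by*
$$D^{(q)}=\big\{j\in P;\ \ Y\not\perp\!\!\!\perp Z^j\mid Z^Q\ \text{ for all }Q\subseteq P_j\text{ with }|Q|=q\big\}.$$

### 2.2 Vertices with few parents

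**Proposition 2.** *Suppose that $D$ is sufficient, as it is under Assumption 3.*

*(a) If $|D|\le q<p$, then $D^{(q)}\subseteq D$.*

*(b) If $|D|\le 1\le q<p$, then $D^{(q)}=D$.*

Applying this at every vertex gives the following.

**Corollary 1.** *Let Assumption 3 hold. If no vertex of $\tilde{\mathcal G}$ has more than $q$ parents, then $\mathcal G^{(q)}\subseteq\tilde{\mathcal G}$. If none has more than one parent, then $\mathcal G^{(q)}=\tilde{\mathcal G}$ for all $1\le q<p$.*

These statements cover Propositions 4 and 5 and Corollary 1 of [9]. There the equality is proved for Gaussian processes and $q=1$, by an induction on partial covariances.

### 2.3 Faithful distributions

For a set $W$ of vertices, form an undirected graph as follows. Restrict $\tilde{\mathcal G}$ to $W$ and its ancestors, join any two vertices that have a common child in this restriction, and drop the directions. This is the *moral ancestral graph* of $W$ [8].

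**Definition 4 (Faithfulness, as in [9]).** *The distribution $\mathbb P$ is faithful to $\tilde{\mathcal G}$ if, for all disjoint sets of vertices $E,F,S$, the relation $E\perp\!\!\!\perp F\mid S$ holds exactly when $S$ separates $E$ from $F$ in the moral ancestral graph of $E\cup F\cup S$.*

**Proposition 3.** *Let $\mathbb P$ be faithful to $\tilde{\mathcal G}$ and let $q<p$. Then $D\subseteq D^{(q)}$, with equality if $|D|\le q$ or $|D^{(q)}|\le q$. Hence $\tilde{\mathcal G}\subseteq\mathcal G^{(q)}$, with equality if either DAG has at most $q$ parents per vertex.*

This covers Propositions 6 and 7 and Corollaries 2 and 3 of [9]. It does not require Assumption 3.

## 3 The role of the assumptions

### 3.1 Two counterexamples

**A density is not enough.** The following example adapts to DBNs the known failure of the intersection property on disconnected supports [12, Example 1]. Take $p=2$, $n=3$ and independent standard Gaussian variables $\varepsilon^i_t$. Set
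$$X^i_1=\varepsilon^i_1,\qquad X^i_t=\operatorname{sgn}(X^1_{t-1})\,|\varepsilon^i_t|\quad(t=2,3).$$
This process has a joint density and satisfies Assumptions 1 and 2.

The variables $X^1_2$ and $X^2_2$ almost surely have the same sign. So both $\{1\}$ and $\{2\}$ are sufficient for $Y=X^1_3$, and $D=\emptyset$. The empty set is not sufficient, because $Y$ shares this random sign.

By Lemma 1, $\tilde{\mathcal G}$ does not represent $\mathbb P$. By Proposition 1(a), there is no smallest representing subgraph. Moreover $D^{(0)}=\{1,2\}$, so Proposition 2(a) also needs its hypothesis.

**Pairwise independence is not enough.** Take $p=3$ and let $\varphi$ be the standard Gaussian density. Let $X_1,\dots,X_n$ be independent, each with the positive density
$$\varphi(x^1)\varphi(x^2)\varphi(x^3)\Big(1+\tfrac12\operatorname{sgn}(x^1x^2x^3)\Big).$$
Integrating out any one coordinate removes the sign term, so simultaneous variables are pairwise independent given the past. For every $\mathcal G\subseteq\mathcal G_{full}$, the right side of (1) is $\prod_{i,t}\varphi(x^i_t)$, which differs from $f$. Thus no subgraph represents $\mathbb P$.

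### 3.2 Convex supports

With bounded noise, the support of $X_t$ need not be a product set. The same averaging can then be done locally.

**Proposition 4.** *Proposition 1(b) and Corollary 1 remain true if Assumption 3 is replaced by the following condition: for each $t<n$, the density of $X_t$ is almost everywhere positive on an open convex set $\Omega_t$ and almost everywhere zero outside it.*

For example, take an AR(1) process in which $X_1$ is uniform on an open box $\Omega_1$ and the independent errors are uniform on an open box $C$. The condition then holds with $\Omega_t=A\Omega_{t-1}+B+C$. Peters [12] gives related support conditions for continuous densities.

## 4 Discussion and conclusion

The shortest earlier route to Proposition 1 that we know goes through Markov blankets and has four steps:

1. Reduce the factorization to a statement about each vertex.
2. Prove the intersection property.
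3. Deduce that blankets are closed under intersection, so that a smallest one exists.
4. Identify the smallest blanket with $D$.

Lemma 1 does the first step by comparing two Markov chains. Lemma 2 replaces the other three, and is about as long as the usual proof of step 2 alone. It starts from $D$ and verifies formula (4), so no minimal object has to be constructed and then identified. Since the averages are taken under a fixed product measure, Fubini's theorem handles all null sets. No continuity is needed, unlike in the textbook form of the intersection property [8, Proposition 3.1].

Compared with [9], the proof also dispenses with moral graphs and the global Markov property. Moral graphs appear here only in connection with faithfulness, which is defined through them.

## APPENDIX

## A Proofs

### A.1 Lemmas 1 to 3 and their proofs

**Lemma 1 (Reduction to one vertex).** *Under Assumptions 1 and 2, a subgraph $\mathcal G\subseteq\mathcal G_{full}$ represents $\mathbb P$ if and only if, for every vertex $X^i_t$ with $t>1$, the indices of its parents in $\mathcal G$ form a sufficient set.*

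**Proof.** By the two assumptions, $X$ is a Markov chain with initial density $\prod_i f(x^i_1)$ and transition densities $\prod_i f(x^i_t\mid x_{t-1})$. The right side of (1) is the density of the Markov chain with the same initial density and transition densities $\prod_i f(x^i_t\mid\mathrm{pa}(x^i_t,\mathcal G))$.

The two chains have the same law if and only if, for each $t>1$, their transition laws agree at $\mathbb P$-almost every value of $X_{t-1}$. (Necessity is the uniqueness of conditional laws, and sufficiency follows by induction on $t$.) Both transition laws are products over $i$, so they agree if and only if their factors do. ∎

**Lemma 2 (Averaging).** *Every sufficient set contains $D$. Under Assumption 3, $D$ is sufficient.*

**Proof.** If $S$ is sufficient and $j\notin S$, then $P_j\supseteq S$ is sufficient, so $j\notin D$.

For a measurable function $h\ge0$, define
$$M_jh(y,z)=\int h(y,z^1,\dots,z^{j-1},u,z^{j+1},\dots,z^p)\,\mu^j(du).$$
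Under Assumption 3, the relation $\simeq$ is equality almost everywhere for $dy\otimes\mu^1\otimes\dots\otimes\mu^p$. By Fubini's theorem, $h\simeq h'$ therefore implies $M_jh\simeq M_jh'$.

If $j\notin D$, then $k\simeq k_{P_j}$, and $k_{P_j}$ does not involve $z^j$. Hence
$$M_jk\simeq M_jk_{P_j}=k_{P_j}\simeq k.$$
Writing $P\setminus D=\{j_1,\dots,j_m\}$, we obtain
$$k\simeq M_{j_1}\cdots M_{j_m}k.$$
The right side is a function of $(y,z^D)$ alone. ∎

The next lemma is used only for Section 2. Related statements appear in [12, Proposition 4] and [13, Lemma 4.1].

**Lemma 3 (Conditioning on the other parents).** *Suppose that $D$ is sufficient and that $D\setminus\{j\}\subseteq Q\subseteq P_j$. Then $Y\perp\!\!\!\perp Z^j\mid Z^Q$ if and only if $j\notin D$.*

**Proof.** By the hypothesis and the first part of Lemma 2, the sufficient sets are exactly those containing $D$. In particular $k_{Q\cup\{j\}}\simeq k$. By (2), the independence then says that $Q$ is sufficient. This means $D\subseteq Q$, which holds exactly when $j\notin D$. ∎

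### A.2 Proofs of Propositions 1 to 4

**Proof of Proposition 1.** (a) By Lemma 1 and the first part of Lemma 2, every representing subgraph contains $\tilde{\mathcal G}$. By Lemma 1 and (3), $\mathcal G_{full}$ represents $\mathbb P$, and it still does after the deletion of any one edge outside $\tilde{\mathcal G}$.

(b) By Lemma 2, $D$ is sufficient at every vertex, so Lemma 1 applies to $\tilde{\mathcal G}$. ∎

**Proof of Proposition 2.** (a) Let $j\notin D$. Since $|D|\le q\le p-1$, there is a set $Q$ of size $q$ with $D\subseteq Q\subseteq P_j$. Lemma 3 gives $j\notin D^{(q)}$.

(b) By (a), it remains to show that $j\in D^{(q)}$ when $D=\{j\}$. In this case Lemma 3 applies to every $Q\subseteq P_j$ and gives $Y\not\perp\!\!\!\perp Z^j\mid Z^Q$. ∎

**Proof of Proposition 3.** Adjacent vertices cannot be separated, so faithfulness gives $D\subseteq D^{(q)}$. Either of the two bounds therefore implies $|D|\le q$.

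The vertex $Y$ has no child among $Y$, $Z$ and their ancestors. Its neighbours in their moral ancestral graph are thus exactly its parents. Faithfulness gives $Y\perp\!\!\!\perp Z^{P\setminus D}\mid Z^D$, so $D$ is sufficient. If $|D|\le q$, Proposition 2(a) now yields $D^{(q)}\subseteq D$. ∎

**Proof of Proposition 4.** Assumption 3 was used only to show that $D$ is sufficient, so we prove this again. We may assume $D\ne P$. Write $z=(u,v)$ with $u=z^D$, and express $\Omega_{t-1}$ as a countable union of bounded open boxes $U_r\times V_r$.

On each box, $\mu$ has the same null sets as the uniform law, which is a product measure. The proof of Lemma 2, with averages taken uniformly over the sides of the box, shows that $k(y,u,v)=h_r(y,u)$ almost everywhere on $\mathbb R\times U_r\times V_r$, for some function $h_r$.

By Fubini's theorem, for almost every $(y,u)$, the function $k(y,u,\cdot)$ is almost everywhere constant on every $V_r$ such that $u\in U_r$. These $V_r$ cover the section $\{v;\ (u,v)\in\Omega_{t-1}\}$. Two of them that meet overlap in a set of positive measure, so they carry the same constant. The section is convex, hence connected, so all these constants agree.

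Thus $k(y,u,\cdot)$ is equal, almost everywhere on the section, to its mean under the conditional law of $Z^{P\setminus D}$ given $Z^D=u$. That mean is $k_D$, so $k\simeq k_D$. ∎

## References

Statement numbers refer to the arXiv versions where these are listed.

[1] J. Besag. Spatial interaction and the statistical analysis of lattice systems. *J. Roy. Statist. Soc. B* 36:192–236, 1974.

[2] A. P. Dawid. Conditional independence for statistical operations. *Ann. Statist.* 8:598–617, 1980.

[3] M. Eichler. Graphical modelling of multivariate time series. *Probab. Theory Related Fields* 153, 2012. arXiv:math/0610654.

[4] B. Efron and C. Stein. The jackknife estimate of variance. *Ann. Statist.* 9:586–596, 1981.

[5] J.-P. Florens, M. Mouchart and J.-M. Rolin. *Elements of Bayesian Statistics*. Marcel Dekker, 1990.

[6] W. Hoeffding. A class of statistics with asymptotically normal distribution. *Ann. Math. Statist.* 19:293–325, 1948.

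[7] D. Janzing, D. Balduzzi, M. Grosse-Wentrup and B. Schölkopf. Quantifying causal influences. *Ann. Statist.* 41:2324–2358, 2013.

[8] S. L. Lauritzen. *Graphical Models*. Oxford University Press, 1996.

[9] S. Lèbre. Inferring dynamic genetic networks with low order independencies. *Stat. Appl. Genet. Mol. Biol.* 8, 2009. arXiv:0704.2551.

[10] R. Nilsson, J. M. Peña, J. Björkegren and J. Tegnér. Consistent feature selection for pattern recognition in polynomial time. *J. Mach. Learn. Res.* 8:589–612, 2007.

[11] J. Pearl. *Probabilistic Reasoning in Intelligent Systems*. Morgan Kaufmann, 1988.

[12] J. Peters. On the intersection property of conditional independence and its application to causal discovery. *J. Causal Inference* 3, 2015. arXiv:1403.0408.

[13] C. J. Quinn, N. Kiyavash and T. P. Coleman. Directed information graphs. *IEEE Trans. Inform. Theory* 61, 2015. arXiv:1204.2003.

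[14] E. San Martín, M. Mouchart and J.-M. Rolin. Ignorable common information, null sets and Basu's first theorem. *Sankhyā* 67, 2005.

[15] T. D. Tran. Recovering the reduct family and the core from random samples: minimax rates and an unbounded separation. arXiv:2611.38610.

[16] Y. Wang and L. Wang. Causal inference in degenerate systems: an impossibility result. arXiv:1711.04466.

[17] R. Xu, X. Zhang, Z. Shen, T. Zhang and P. Cui. A theoretical analysis on independence-driven importance weighting for covariate-shift generalization. arXiv:2111.02355.
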